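# Online Facility Location with Submodular and Hierarchical Facility Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric facility location when the cost of a facility depends on the set of clients it serves and each of the $n$ clients must be assigned on arrival. Facility $i$ charges $p_i+w_i\,g(S)$ for a nonempty set $S$, where $g$ is a monotone submodular function common to all facilities. We give a randomized polynomial-time algorithm that is $O(\log n/\log\log n)$-competitive against an oblivious adversary. This is optimal, since the same ratio is necessary for fixed opening costs.

We then let a known number of clients arrive in uniformly random order. If $g$ is a hierarchical cost function of Svitkina and Tardos and all $w_i=1$, we obtain the ratio $O(\alpha(n))$ for hierarchies of any depth, where $\alpha$ is the inverse Ackermann function. In contrast, for a submodular $g$ given by a value oracle on the clients seen so far, we prove a random-order lower bound of $\Omega(\sqrt{\log n/\log\log n})$.

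## 1 Introduction

In classical facility location, a facility has one price no matter whom it serves. Svitkina and Tardos [22] proposed to make the price a submodular function of the set of clients, so that clients with similar needs are cheap to serve together. They gave an $O(\log n)$-approximation for this problem, and a constant-factor approximation when all facilities share a cost function described by a tree. Both algorithms need the whole set of clients in advance.

This paper asks what such economies of scale cost when the clients are not known in advance. With fixed opening costs, an online algorithm only has to decide where to open, since each client can then use the nearest open facility. With set-dependent costs, the nearest facility may lack what the client needs, and each assignment changes the prices for all later clients. We show that, in the worst case, this makes the competitive ratio larger by only a constant factor.

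**Our models and methods.** We work with the following problem.

**Definition 1.1** *In* online facility location with submodular facility costs *there is a finite set $\mathcal F$ of facilities, a set $\mathcal D$ of $n$ clients, a metric $d$ on $\mathcal F\cup\mathcal D$, and a monotone submodular function $g$ on $\mathcal D$ with $g(\emptyset)=0$. Facility $i$ has known parameters $p_i,w_i\ge0$. Its cost is $g_i(S)=p_i+w_i\,g(S)$ for $S\neq\emptyset$, and $g_i(\emptyset)=0$.*

*Clients arrive one at a time. When $j$ arrives, the algorithm learns its distances to the facilities and to earlier clients, may query $g$ on sets of clients seen so far, and must irrevocably choose $f(j)\in\mathcal F$. The objective is $\sum_j d(j,f(j))+\sum_i g_i(f^{-1}(i))$.*

An algorithm is $c$-competitive if, on every instance, its expected cost is at most $c$ times the offline optimum. In *adversarial order*, the sequence is fixed before the algorithm tosses its coins. In *random order*, the clients are permuted uniformly at random and $n$ is known. The costs are *identical* if all $p_i=0$ and $w_i=1$.

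The function $g$ is *hierarchical* if the clients are the leaves of a rooted tree $T$ with nonnegative node costs, and $g(S)$ is the cost of $T_S=\bigcup_{j\in S}P_j$. Here $P_j$ is the set of nodes on the path from $j$ to the root. This path and its node costs are revealed when $j$ arrives.

Our main result is a randomized $O(\log n/\log\log n)$-competitive algorithm for adversarial order (Theorem 2.5). It matches the lower bound of Fotakis [10] for fixed opening costs. The algorithm groups clients around *hubs* at every distance scale. A client pays increasing amounts to hubs of increasing radius until one of them can afford to serve it.

The difficulty is that the clients of one optimal facility must use few hubs in total. This calls for few scales, and it also calls for hubs that rarely split a group of nearby clients. We therefore use two families of hubs. One has few scales and works where the optimal solution is locally sparse. The other works everywhere, and the analysis needs it at only a few scales per optimal facility.

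For hierarchical $g$ with all $w_i=1$, we give an $O(\alpha(n))$-competitive algorithm in random order (Theorem 3.5). It treats past clients as a sample and solves an offline problem on them to extend an earlier plan. Each extension may lose a constant factor in connection cost, while starting afresh pays for the facilities again. A recursive schedule balances these two losses.

Two lower bounds show that the assumptions on $g$ matter. For identical submodular costs, the random-order ratio is $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 4.1). For identical costs that are only monotone and subadditive, the adversarial ratio is $\Omega(n^{1/3})$ (Theorem 4.2). The table summarizes the case of identical costs.

| Facility cost | Offline | Random order | Adversarial order |
|---|---|---|---|
| Fixed | $O(1)$ | $O(1)$ [17] | $\Theta(\log n/\log\log n)$ [10] |
| Hierarchical | $O(1)$ [22] | $O(\alpha(n))$, new | $\Theta(\log n/\log\log n)$, new |
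| Submodular, by oracle | $\Theta(\log\log n)$ [1, 8] | $\Omega(\sqrt{\log n/\log\log n})$, new | $\Theta(\log n/\log\log n)$, new |

**Motivation.** One application suggested in [22] is storage with joint compression. Files are typically placed as they are created, and moving them later is expensive. Similarly, jobs that share software are dispatched to servers as they appear. The parameters $p_i$ and $w_i$ let sites differ in their fixed and variable prices.

**Related work.** Hierarchical costs extend the service installation costs of Shmoys, Swamy and Levi [21]. For identical submodular costs, Abbasi et al. [1] obtained an offline $O(\log\log n)$-approximation, building on Bosman and Olver [6]. Elmachtoub, Natura and Neuwohner [8] proved that this is optimal with polynomially many value queries. The method of [1] also handles the $p_i$ or the $w_i$ separately. When both are present, the best published bound we know of, even offline, is the $O(\log n)$ of [22].

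Meyerson [17] introduced online facility location and obtained a constant ratio in random order; see [14, 20] for recent constants. Fotakis [10] proved that the adversarial ratio is $\Theta(\log n/\log\log n)$. His lower bound holds for randomized algorithms and unit opening costs, which is our case $p_i=1$, $w_i=0$.

Several other online models have heterogeneous clients. In that of Castenow et al. [7], the services of a facility are fixed when it opens, and the ratio grows with the square root of the number of services. Nguyen [18] allows set-dependent costs, with bounds that depend on smoothness parameters of the cost functions. Markarian [16] treats service installation without a metric. Patton, Russo and Singla [19] apply submodular norms to the connection costs. We know of no earlier polylogarithmic ratio for Definition 1.1.

Our proofs use several known ideas. Section 2 uses cells that collect payments [3], dual variables under submodular constraints [13], balls with exponential radii [4], and the telescoping of local growth rates [9]. Section 3 uses the local search and bottom-up pairing of [22], and planning from a sample as in [11]. Its schedule is in the spirit of [2, 5]. The first lower bound adapts the hidden path of [10]. Grandoni, Leonardi and Russo [12] adapted that path to randomly ordered batches, where a square root arises for a similar reason.

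**Notation.** Fix an optimal assignment $f^*$, with connection cost $C^*$, facility cost $F^*$ and total cost OPT. Let $O$ be the set of facilities it uses, $\mathcal D^*(o)$ the set of clients of $o\in O$, and $C^*_j=d(j,f^*(j))$. Let
$$b_j=\min_i\,\bigl(d(j,i)+g_i(\{j\})\bigr)\le \mathrm{OPT}.$$
We write $B(x,r)$ for a closed ball. Each $g_i$ is subadditive, so the cost of a solution is at most the sum of the costs of its parts. Running times count arithmetic operations and oracle calls. We use the fact that a submodular function can be minimized in polynomial time [15].

## 2 Online algorithm for submodular costs

Assume for now that an upper bound $N\ge n$ is known. Let $\lambda$ be the smallest power of two that is at least $(\ln N)^{1/4}$, and set
$$L=\frac{8\ln N}{\ln\ln N},\qquad \Gamma=e^{\sqrt{\ln N}},\qquad \Lambda=8\lambda\Gamma,\qquad M=1+2\Lambda\ln N .$$
Since $\ln M=O(\sqrt{\ln N})$, taking $N$ above an absolute constant ensures that
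$$240\le\lambda\le L/8\qquad\text{and}\qquad\lambda\ln M\le L. \tag{1}$$

### 2.1 Definition of the hubs

A *hub system* with scale $r$ and parameter $\kappa$ is a growing list of hubs. A hub is a ball centered at a client. Its radius is
$$r\,\bigl(1+\min(X,\kappa)/\kappa\bigr)\in[r,2r],$$
where $X$ is an exponential random variable of mean 1, drawn when the hub is created. A client that *visits* the system may first create a hub centered at itself. Its own hub in the system is then the oldest hub that contains it, if there is one.

We maintain two kinds of systems. Scales may have negative exponents, and a system is initialized when first visited.

- For every power $r$ of two there is a *fine* system of scale $r$, with $\kappa=\ln N$. Every visitor creates a hub, so every visitor has a hub.
- For every power $R$ of $\lambda$ there is a *coarse* system of scale $R$, with $\kappa=\ln M$. Let $U_R$ be the set of its visitors so far. On its first visit, $j$ is added to $U_R$. It creates a hub if no center of the system is within distance $R$ of $j$ and
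$$|U_R\cap B(j,R/2)|\ \ge\ |U_R\cap B(j,6R)|/\Lambda. \tag{2}$$
If there is still no center within distance $R$ of $j$, we say that $j$ is *missed* at $R$. A visitor that is not missed has a hub.

For a hub $h$ of scale $r$, let $\mathcal F_h$ be the set of facilities within distance $3r$ of its center, and let
$$G_h(S)=\min_{i\in\mathcal F_h}g_i(S).$$
If $\mathcal F_h$ is empty, then $G_h=\infty$. Otherwise $G_h$ is monotone and submodular. Indeed, on nonempty sets it is the composition of $g$ with the nonnegative, nondecreasing, concave function $y\mapsto\min_{i\in\mathcal F_h}(p_i+w_iy)$. Lowering the value at $\emptyset$ to zero preserves both properties.

### 2.2 Payments and the cost of the solution

Client $j$ pays an amount $\beta_h(j)\ge0$ to hub $h$, initially zero. We maintain the constraints
$$\beta_h(S):=\sum_{j\in S}\beta_h(j)\ \le\ G_h(S)\qquad\text{for all sets $S$ of clients seen so far.} \tag{3}$$
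By monotonicity, the arrival of a client does not violate them. A set is *tight* at $h$ if (3) holds with equality.

A client with $b_j=0$ is assigned at no cost to a facility attaining $b_j$, and we ignore it from now on. Any other client $j$ goes through rounds indexed by powers of two. The first index $r$ is the largest power of two not exceeding $b_j/N$, and $r$ doubles after each round. Round $r$ has two steps.

1. Client $j$ visits the fine system of scale $r$ and the coarse system of scale $R(r)$, where $R(r)$ is the largest power of $\lambda$ not exceeding $r$.
2. For each of its at most two hubs $h$ in these systems, in turn, it computes $\sigma=\min_{S\ni j}(G_h(S)-\beta_h(S))$ and increases $\beta_h(j)$ by $\min(\sigma,r)$. If $\sigma\le r$, then $j$ *joins* $h$ and stops.

When $j$ joins $h$, it is assigned as follows. Let $S$ be the set of clients that have joined $h$, including $j$. Let the *budget* $q$ be the smallest power of two that is at least $G_h(S)$, or zero if $G_h(S)=0$. Among the $i\in\mathcal F_h$ with $p_i\le q$, assign $j$ to one that maximizes $\sup\{y\ge0: p_i+w_iy\le q\}$, breaking ties in a fixed order.

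Let $r_j$ be the round in which $j$ stops, and let $\rho_j=r_j/2$.

**Lemma 2.1** *Every client stops, and $\rho_j<b_j$. The solution costs at most $42\sum_j\rho_j$.*

**Proof.** Consider a round $r\ge b_j$, and let $h$ be the fine hub of $j$. A facility attaining $b_j$ lies in $\mathcal F_h$, so $G_h(\{j\})\le r$ and $j$ stops. Hence $r_j<2b_j$.

The hub that $j$ joins has scale at most $r_j$, so its connection cost is at most $5r_j$. Its payments total at most $4r_j$.

Fix a hub $h$, and let $S$ be the final set of clients that joined it. Each of them belongs to a tight set, and tight sets stay tight. The union of two tight sets $A,A'$ is tight, because
$$G_h(A\cup A')\le G_h(A)+G_h(A')-G_h(A\cap A')\le\beta_h(A\cup A').$$
So $S$ is contained in a tight set, and $G_h(S)\le\beta_h(\mathcal D)$.

All clients assigned through $h$ with the same budget $q$ go to the same facility $i$. Let $S'$ be the set of members of $h$ when the last of them joins. Since $G_h(S')\le q$, the choice of $i$ gives $g_i(S')\le q$. These clients therefore have facility cost at most $q$. The distinct budgets sum to at most $4G_h(S)$. Summing over hubs bounds the facility cost by $16\sum_j r_j$, and the total cost by $21\sum_j r_j$. □

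In particular, each client goes through $O(\log N)$ rounds, each with at most two submodular minimizations.

### 2.3 Bounding the number of hubs

The first lemma says that a set of small diameter uses few hubs. It allows the centers to depend on earlier random radii, as they do in our algorithm.

**Lemma 2.2** *Consider a system with scale $r$ and parameter $\kappa$, and a fixed set $Y$ of clients with diameter at most $\delta r/\kappa$. Suppose that in every execution at most $e^\kappa$ centers are within distance $2r$ of $Y$. Then the expected number of distinct hubs of the clients in $Y$ is at most $2e^\delta$.*

**Proof.** Call a hub *live* if its center is within $2r$ of $Y$ and no older hub contains all of $Y$. The hub of any client in $Y$ is live and meets $Y$. At most one live hub contains $Y$.

Whether a hub is live is determined before its radius is drawn. Condition on the history up to that moment. Let $z$ be the center and put $a=\kappa(d(z,Y)/r-1)$. The hub meets $Y$ only if $X\ge a$, and it contains $Y$ if $a+\delta\le X\le\kappa$. Since $\Pr[X\ge a+\delta]\ge e^{-\delta}\Pr[X\ge a]$, we have
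$$\Pr[\text{the hub contains }Y]\ \ge\ e^{-\delta}\Pr[\text{the hub meets }Y]-e^{-\kappa}.$$
Summing over the live hubs and taking expectations gives
$$1\ \ge\ e^{-\delta}\,\mathbb E[\text{number of live hubs that meet }Y]-1. \qquad\square$$

The hypothesis on the number of centers is immediate for a fine system. For a coarse system it follows from test (2).

**Lemma 2.3** *Any set of centers of the coarse system of scale $R$ with pairwise distances at most $5R$ has size at most $M$.*

**Proof.** List the centers as $z_1,\dots,z_t$ in order of creation. Let $u_a$ be the value of $|U_R\cap B(z_a,R/2)|$ when $z_a$ created its hub. Centers are more than $R$ apart, so these balls are disjoint. All of them lie in $B(z_a,6R)$, so (2) gives $u_a\ge(u_1+\dots+u_{a-1})/\Lambda$. Since $u_1\ge1$, we get $(1+1/\Lambda)^{t-1}\le u_1+\dots+u_t\le N$. Hence $t\le M$. □

Call $o\in O$ *flat* at $R$ if
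$$|O\cap B(o,15R)|\ \le\ \Gamma\,|O\cap B(o,R/16)|.$$
The algorithm does not know which facilities are flat. The next lemma shows that test (2) nevertheless finds hubs for most of their nearby clients. From here on, $U_R$ denotes the final set of visitors.

**Lemma 2.4** *(a) Each $o\in O$ fails to be flat at no more than $\sqrt{\ln N}$ powers of $\lambda$.*

*(b) At most $|U_R|/(8\lambda)$ clients $j$ are missed at $R$, satisfy $C^*_j\le R/8$, and have $f^*(j)$ flat at $R$.*

**Proof.** (a) By (1), $15R\le\lambda R/16$. So the product of the ratios $|O\cap B(o,15R)|/|O\cap B(o,R/16)|$ over all powers $R$ of $\lambda$ is at most $|O|\le N$. Each ratio is at least 1, so at most $\ln N/\ln\Gamma=\sqrt{\ln N}$ of them exceed $\Gamma$.

(b) Call the clients in the statement *bad*. Let $Z$ be a maximal set of facilities that are flat at $R$ and pairwise more than $R/8$ apart. Every bad client lies in $B(z,R/4)$ for some $z\in Z$.

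Fix $z$, and let $j$ be the last bad client in $B(z,R/4)$ to arrive. It failed test (2), and the left side of that test counted every bad client in this ball. So the ball has at most $|U_R\cap B(z,7R)|/\Lambda$ bad clients.

It remains to show that any point lies in at most $\Gamma$ of the balls $B(z,7R)$. Let $Z'\subseteq Z$ be the centers of the balls that contain it, and let $z_0\in Z'$ minimize $|O\cap B(z_0,R/16)|$. The balls $B(z,R/16)$ for $z\in Z'$ are disjoint and lie in $B(z_0,15R)$. Since $z_0$ is flat, $|Z'|\le\Gamma$. The number of bad clients is therefore at most $\Gamma|U_R|/\Lambda=|U_R|/(8\lambda)$. □

### 2.4 Bounding the payments: analysis

**Theorem 2.5** *There is a randomized polynomial-time $O(\log n/\log\log n)$-competitive algorithm for the problem of Definition 1.1 in adversarial order. It does not need to know $n$.*

**Proof.** We first show that $\mathbb E\sum_j\rho_j=O(L)\cdot\mathrm{OPT}$. Let $b=\max_j b_j\le\mathrm{OPT}$. The clients with $\rho_j<b/N$ or $\rho_j<LC^*_j$ contribute at most $\mathrm{OPT}+LC^*$.

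Consider any other client $j$, and write $r=\rho_j$, $R=R(r)$ and $o=f^*(j)$. Since $\rho_j\ge b/N$, the client did not stop in its first round. So it completed round $r$ and paid $r$ to each of its hubs in that round. Moreover $r\in[b/N,b]$, and
$$C^*_j\le r/L\le\lambda R/L\le R/8.$$
In particular, $o\in\mathcal F_h$ for each of these hubs $h$. By (3), the clients of $\mathcal D^*(o)$ together pay at most $g_o(\mathcal D^*(o))$ to any such hub.

Define the fixed sets $Y(o,s)=\{j\in\mathcal D^*(o):C^*_j\le s/L\}$, which have diameter at most $2s/L$. We divide the remaining clients into three cases.

*Case 1: $o$ is not flat at $R$.* Charge $\rho_j$ to the payment of $j$ to its fine hub in round $r$. We have $j\in Y(o,r)$. Lemma 2.2 with $\delta=2\ln N/L=\frac14\ln\ln N$ shows that this set uses at most $2(\ln N)^{1/4}$ fine hubs of scale $r$ in expectation. By Lemma 2.4(a), for a given $o$ the scale $r$ lies in a fixed set of at most $\sqrt{\ln N}\log_2\lambda$ values. The expected contribution of this case is at most
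$$2(\ln N)^{3/4}\log_2\lambda\cdot F^*=O(L)\,F^*.$$

*Case 2: $o$ is flat at $R$, and $j$ is not missed at $R$.* Charge $\rho_j$ to the payment of $j$ to its coarse hub. We have $j\in Y(o,\lambda R)$, a set of diameter at most $R/4$. By Lemma 2.3, at most $M$ centers are within $2R$ of this set. So Lemma 2.2 applies with $\delta=2\lambda\ln M/L\le2$, and the set uses at most $2e^2$ coarse hubs of scale $R$ in expectation. There are at most $2+\log_\lambda N=O(L)$ possible values of $R$. The expected contribution is $O(L)F^*$.

*Case 3: $o$ is flat at $R$, and $j$ is missed at $R$.* Here $\rho_j\le\lambda R$. Also, a client $j'$ belongs to $U_R$ only if $R\le r_{j'}$. By Lemma 2.4(b), the contribution is at most
$$\sum_R\lambda R\cdot\frac{|U_R|}{8\lambda}\ \le\ \frac18\sum_{j'}2r_{j'}\ =\ \frac12\sum_{j'}\rho_{j'}.$$

Adding these bounds and moving the last one to the left gives $\mathbb E\sum_j\rho_j=O(L)\cdot\mathrm{OPT}$. By Lemma 2.1, the algorithm is $O(L)$-competitive.

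If $n$ is unknown, split the sequence into epochs of $N_0,N_0^2,N_0^4,\dots$ clients, for a large constant $N_0$, and restart in each epoch. By monotonicity, each epoch has optimum at most OPT. The values of $L$ grow geometrically, and the last epoch has $N\le\max(N_0,n^2)$. Summing over the epochs proves the theorem. □

The form of $g_i$ was used only to show that $G_h$ is submodular and to assign the members of a hub. So the theorem also holds for arbitrary monotone submodular functions $g_1\le g_2\le\cdots$ with $g_i(\emptyset)=0$, given by value oracles in this order. This is the ordering assumption of [21]. In that case $G_h$ is the cost function of the first facility in $\mathcal F_h$, and all members of $h$ are assigned there.

## 3 Hierarchical costs in random order

In this section $g$ is hierarchical, all $w_i=1$, and $n\ge2$. Let $cost_i(k)$ be the cost of tree node $k$, increased by $p_i$ if $k$ is the root. Then $g_i(S)=cost_i(T_S)$, and only the cost of the root depends on $i$.

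### 3.1 Finding a cheap extension of a plan

A *plan* $I$ gives each facility $i$ a set $I_i$ of tree nodes that is closed under taking parents. Plans are only used for bookkeeping. The *extension problem* takes a plan $I$, a set $A$ of clients and a number $\mu>0$. It asks for an assignment $f:A\to\mathcal F$ minimizing
$$\sum_i cost_i\bigl(T_{f^{-1}(i)}\setminus I_i\bigr)+\mu\sum_{j\in A}d(j,f(j)).$$
The extended plan has the sets $I_i\cup T_{f^{-1}(i)}$.

The theorem of [22] does not cover this problem, since nodes that are free at one facility need not be free at another. Its proof does adapt, and we give the details.

**Lemma 3.1** *The extension problem has a deterministic polynomial-time 6-approximation.*

**Proof.** Scale distances so that $\mu=1$. Let the current assignment $f$ have connection cost $C$ and facility cost $F=\sum_iF(i)$. Let an optimal assignment $f^\circ$ have costs $C^\circ$ and $F^\circ$. We use two kinds of moves. The *value* of each move is an upper bound on the change in cost.

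*Aggregate moves.* Such a move sends a set $S$ to a facility $i$. Its value is
$$cost_i(T_S\setminus I_i)+\sum_{j\in S}\bigl(d(j,i)-d(j,f(j))\bigr).$$
This is submodular in $S$, so a best move can be found in polynomial time. The moves that send the clusters of $f^\circ$ to their facilities have total value $F^\circ+C^\circ-C$.

*Disperse moves.* Fix a facility $i$. Call a node *present* at $i'$ if it lies in $I_{i'}$, or if $i'\ne i$ and it lies on the path of a client assigned to $i'$. A disperse move chooses disjoint connected *pieces* of $T_{f^{-1}(i)}$ that cover the clients of $i$, and a destination for each piece. The top node of a piece must be the root or be present at its destination. The clients of each piece move to its destination.

A piece with destination $i'$ is charged $d(i,i')$ per client, plus $cost_{i'}$ of its nodes that are not present at $i'$. The value of the move is the total charge minus $F(i)$.

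A best move is found by dynamic programming. The state at a node is the destination of its piece, or "none", which is forbidden at leaves. Each child independently continues its parent's piece, starts a piece at a facility where it is present, or lies in no piece.

*A specific set of disperse moves.* For each facility $o$ used by $f^\circ$, let its clients climb the tree from their leaves. At a node $k$ reached by some of them, apply the following rules.

- If $k\in I_o$, all climbers stop, with *target* $o$.
- Otherwise, pair up climbers $j,j'$ with $f(j)\ne f(j')$ for as long as possible. They stop, with targets $f(j')$ and $f(j)$ respectively.
- If climbers remain, they all have the same current facility $i$. Mark $k$ for $i$, and give $i$ a credit of $cost_o(k)$. These climbers proceed to the parent of $k$, or stop with target $o$ if $k$ is the root.

The credits total at most $F^\circ$.

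For a facility $i$, join every non-root node marked for $i$ to its parent. The components that contain clients of $i$ are the pieces. In each piece choose the client $j$ whose target is closest to $i$, and make that target the destination.

The node where $j$ stopped lies in the piece, since all nodes below it on $P_j$ are marked for $i$. If $j$ stopped by one of the first two rules, this node is present at the destination, and hence so is the top node. Otherwise the top node is the root, and $i$ holds a credit for the cost of the root at the destination. All other nodes of the piece are marked non-root nodes, so credits cover them. Thus the node charges of all these moves total at most $F^\circ$.

Put $D_j=d(j,f(j))+d(j,f^\circ(j))$. The distance from $f(j)$ to the target of $j$ is at most $D_j+D_{j'}$ if $j$ is paired with $j'$, and at most $D_j$ otherwise. So these disperse moves have total value at most $F^\circ+2C+2C^\circ-F$.

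*Convergence.* Adding three copies of the aggregate moves gives at most $4|A|$ moves, with total value at most $5(F^\circ+C^\circ)-(F+C)$. If the current cost exceeds six times the optimum, some move therefore removes a $1/(24|A|)$ fraction of it. Start by assigning every client to its individually cheapest facility, which costs at most $|A|$ times the optimum. Then $O(|A|\log|A|)$ best improving moves suffice. □

### 3.2 Defining the schedule

Let $\mathrm{Ack}_1(s)=2s$ and $\mathrm{Ack}_t(1)=2$. For $t,s\ge2$, let $\mathrm{Ack}_t(s)=\mathrm{Ack}_{t-1}(\mathrm{Ack}_t(s-1))$. Let $\alpha(n)$ be the least $t\ge1$ with $\mathrm{Ack}_t(t)\ge n$, and put $\tau=\alpha(n)+1$.

The algorithm will compute plans $I^m,I^{m-1},\dots,I^1$, in this order, starting from the empty plan $I^{m+1}$. Plan $I^\ell$ will extend an earlier plan $I^{base(\ell)}$. The next lemma chooses the bases so that chains of extensions are short and no part of the work is redone more than $\tau$ times.

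**Lemma 3.2** *For $1\le m\le n$, one can compute in polynomial time integers $base(\ell)\in\{\ell+1,\dots,m+1\}$ and $depth(\ell)\ge0$, for $\ell=1,\dots,m$, with the following properties.*

1. *We have $depth(\ell)\le\ell$, and at most $2^q$ indices have depth $q$.*
2. *The indices with a given base $v\le m$ have distinct consecutive depths, starting at $depth(v)+1$.*
3. *For every integer $z$, at most $\tau$ indices satisfy $\ell<z\le base(\ell)$.*

**Proof.** Define $S_0(s)=S_t(0)=0$ and, for $t,s\ge1$,
$$S_t(s)=S_t(s-1)+1+S_{t-1}\bigl(s+S_t(s-1)\bigr).$$
A call $(a,b,q,t)$ handles the indices $a,\dots,b-1$. It maintains the invariant that $s:=a-q+1\ge0$ and $b-a\le S_t(s)$. If $a=b$, it does nothing. Otherwise $s,t\ge1$, and it sets
$$v=\min\bigl(a+S_t(s-1),\,b-1\bigr),\qquad base(v)=b,\qquad depth(v)=q.$$
It then makes the calls $(a,v,q+1,t)$ and $(v+1,b,q+1,t-1)$. In the first call $s$ becomes $s-1$. If the second call is nonempty, $s$ becomes $s+S_t(s-1)$. By the recurrence, both calls satisfy the invariant.

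Property 1 holds because $s\ge1$ implies $q\le a\le v$, and the recursion is binary. The indices with base $v$ are produced by the first call above and its chain of second calls, which gives property 2.

For property 3, we claim that a call produces intervals $(\ell,base(\ell)]$ inside $(a,b]$ that cover each point at most $t$ times. By induction, the intervals of the first call lie in $(a,v]$ and cover each point at most $t$ times. Those of the second lie in $(v,b]$ and cover each point at most $t-1$ times. Adding the interval $(v,b]$ proves the claim.

We start with the call $(1,m+1,0,\tau)$, so we need $S_\tau(2)\ge n$. The function $H_t(s)=s+S_t(s)$ is strictly increasing in $s$ and satisfies
$$H_t(s)=1+H_{t-1}\bigl(H_t(s-1)+1\bigr),\qquad H_1(s)=2s,\qquad H_t(1)=t+1.$$
By induction, $H_t(s)\ge\mathrm{Ack}_t(s)$ for $t,s\ge1$. Hence
$$S_\tau(2)=H_{\tau-1}(\tau+2)-1\ge\mathrm{Ack}_{\tau-1}(\tau-1)\ge n.$$
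To run the procedure in polynomial time, truncate all values of $S_t$ at $m$. □

### 3.3 The algorithm

Draw $n$ independent uniform numbers in $[0,1]$ and hand them out in increasing order to the arriving clients. Since the order is random, the clients now have independent uniform *arrival times*.

Let $K=256$, $m=\lceil\log_Kn\rceil$, $x_\ell=K^{-\ell}$ and $\varepsilon_\ell=K^{-depth(\ell)}$. Property 1 gives $\varepsilon_\ell\ge x_\ell$ and $\sum_\ell\varepsilon_\ell\le2$. Phase $m$ is the interval $[0,x_m]$. For $\ell=m-1,\dots,0$, phase $\ell$ is $(x_{\ell+1},x_\ell]$. Let $A_\ell$ be the set of clients in phase $\ell$.

- A client $j$ in phase $\ell$ is assigned to a facility $i$ that minimizes $d(j,i)+cost_i(P_j\setminus I_i^{\ell+1})$.
- At the end of phase $\ell\ge1$, apply Lemma 3.1 to the plan $I^{base(\ell)}$, the set $A_\ell$ and $\mu=\varepsilon_\ell/x_\ell$. Let $I^\ell$ be the extended plan and $V_\ell$ the objective value obtained.

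### 3.4 Bounding the cost: analysis

We measure how well $I^\ell$ fits the entire set of clients by
$$Q_\ell=\sum_{j\in\mathcal D}\ \min_i\ \bigl(\varepsilon_\ell\, d(j,i)+x_\ell\, cost_i(P_j\setminus I^\ell_i)\bigr).$$
Given the history up to any time $x\le x_{\ell+1}$, each client belongs to $A_\ell$ with probability at most $(x_\ell-x)/(1-x)\le x_\ell$.

The nodes in all the plans together cost at most $\sum_\ell V_\ell$. The remaining cost of the algorithm is at most the sum of the quantities that the clients minimize. For phase $m$, this sum has expectation at most $x_m\sum_jb_j\le\mathrm{OPT}$. For phase $\ell-1$ it has expectation at most $K\,\mathbb EQ_\ell$, because $x_{\ell-1}=Kx_\ell$ and $x_\ell\le\varepsilon_\ell$. Therefore
$$\mathbb E[\text{cost}]\ \le\ \mathrm{OPT}+\sum_{\ell=1}^m\mathbb EV_\ell+K\sum_{\ell=1}^m\mathbb EQ_\ell. \tag{4}$$

We bound each of these two sums in terms of the other. Let $u=(o,k)$ range over the pairs with $o\in O$ and $k\in T_{\mathcal D^*(o)}$. Put $c_u=cost_o(k)$, and let $n_u$ be the number of clients of $\mathcal D^*(o)$ in the subtree of $k$. Note that $\sum_uc_u=F^*$.

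The first lemma says that a plan that fits the sample also fits the other clients.

**Lemma 3.3** $\displaystyle\ \mathbb EQ_\ell\le 8\,\mathbb EV_\ell+9\varepsilon_\ell C^*+\sum_uc_u\,n_ux_\ell\, e^{-n_ux_\ell/8}.$

**Proof.** Drop the index $\ell$. Let $f$ be the assignment of $A$ found by Lemma 3.1, and let $q_j$ be the term of client $j$ in $Q$. Let $Z$ contain each client with probability $x/8$, independently of everything else. Then $\mathbb E\sum_{j\in Z}q_j=(x/8)\,\mathbb EQ$.

Within each $\mathcal D^*(o)$, match members of $Z$ to distinct members of $A$. Work from the leaves up, matching as many as possible at each node. A client in both sets is matched to itself. For $u=(o,k)$, let $Z_u$ and $A_u$ count the members of $Z$ and $A$ among the clients of $\mathcal D^*(o)$ in the subtree of $k$. Exactly $(Z_u-A_u)^+$ of these members of $Z$ are not matched within that subtree.

If $j$ is matched to $a$, the facility $f(a)$ shows that
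$$q_j\le\varepsilon\bigl(C^*_j+C^*_a+d(a,f(a))\bigr)+x\,cost_o(P_j\setminus P_a).$$
Here we used that the root lies in $P_a$. If $j$ is unmatched, the facility $o$ shows that $q_j\le\varepsilon C^*_j+x\,cost_o(P_j)$. Summing these bounds gives
$$\sum_{j\in Z}q_j\le\varepsilon\sum_{j\in Z}C^*_j+\varepsilon\sum_{a\in A}C^*_a+xV+x\sum_uc_u(Z_u-A_u)^+. \tag{5}$$

Clients belong to $A$ independently, with a probability between $x/2$ and $x$. For nonnegative integers we have $(Z_u-A_u)^+\le(2^{Z_u}-1)2^{-A_u}$. By independence,
$$\mathbb E(Z_u-A_u)^+\le\bigl(e^{n_ux/8}-1\bigr)e^{-n_ux/4}\le\frac{n_ux}{8}\,e^{-n_ux/8}.$$
Take expectations in (5) and multiply by $8/x$. □

The second lemma says that a plan that fits all clients has a cheap extension. If $base(\ell)\le m$, put $\theta_\ell=\varepsilon_\ell/\varepsilon_{base(\ell)}$ and $y_\ell=\theta_\ell\,x_{base(\ell)}$. Otherwise put $\theta_\ell=y_\ell=0$. Let $Q_{m+1}=0$.

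**Lemma 3.4** $\displaystyle\ \mathbb EV_\ell\le6\Bigl(2\theta_\ell\,\mathbb EQ_{base(\ell)}+3\varepsilon_\ell C^*+\sum_uc_u\min(1,n_ux_\ell)\,e^{-n_uy_\ell}\Bigr).$

**Proof.** By Lemma 3.1, it suffices to construct a random solution of the extension problem whose expected value is at most the expression in parentheses. If $base(\ell)=m+1$, the restriction of $f^*$ to $A_\ell$ does this.

Otherwise write $v=base(\ell)$ and $y=y_\ell$, and condition on the history up to time $x_v$. For each client $a$, let $i_a$ attain its term in $Q_v$. Put $d_a=d(a,i_a)$ and $h_a=cost_{i_a}(P_a\setminus I^v_{i_a})$. Let $Z$ contain each client with probability $y$, independently of everything else.

Order each $\mathcal D^*(o)$ by a depth-first traversal of $T$. A client in $Z$ is its own *anchor*. For any other client $j$, consider the nearest members of $Z\cap\mathcal D^*(o)$ before and after $j$, where they exist. The anchor of $j$ is the one whose lowest common ancestor with $j$ is deeper, with ties going to the earlier one. Assign each $j\in A_\ell$ to $i_a$, where $a$ is its anchor. If $Z\cap\mathcal D^*(o)$ is empty, assign $j$ to $o$.

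*Facility cost.* Adding the path of every $a\in Z$ at $i_a$ has expected cost at most $y\sum_ah_a$. The clients in a subtree are consecutive in the order. So if a node $k\in P_j$ has a member of $Z\cap\mathcal D^*(o)$ in its subtree, then $k$ lies on the path of the anchor of $j$ and has been paid for.

If there is no such member, then all clients of $\mathcal D^*(o)$ in the subtree of $k$ have the same anchor, or all go to $o$. The latter must be the case if $k$ is the root. So the pair $u=(o,k)$ costs at most $c_u$, and it costs nothing unless one of these clients is in $A_\ell$. This event has probability at most $(1-y)^{n_u}\min(1,n_ux_\ell)$.

*Connection cost.* A client $j$ with anchor $a$ travels at most $C^*_j+C^*_a+d_a$. A client $s$ positions away from $a$ has anchor $a$ with probability at most $y(1-y)^s$. Hence $a$ is the anchor of at most two clients in expectation. Each client is in $A_\ell$ with probability at most $x_\ell$, independently of $Z$. After multiplication by $\mu=\varepsilon_\ell/x_\ell$, the expected connection cost is at most $\varepsilon_\ell(3C^*+2\sum_ad_a)$.

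Finally,
$$y\sum_ah_a+2\varepsilon_\ell\sum_ad_a=\theta_\ell\sum_a(x_vh_a+2\varepsilon_vd_a)\le2\theta_\ell Q_v. \qquad\square$$

**Theorem 3.5** *Suppose that $g$ is hierarchical, all $w_i=1$, and a known number $n$ of clients arrive in uniformly random order. There is a randomized polynomial-time online algorithm with expected cost $O(C^*+\alpha(n)F^*)$, independent of the depth of the hierarchy.*

**Proof.** We first show that, for every pair $u$,
$$\sum_{\ell=1}^m\min(1,n_ux_\ell)\,e^{-n_uy_\ell}\le3\tau+2. \tag{6}$$
Let $z=\lceil\log_Kn_u\rceil\le m$. The terms with $\ell\ge z$ sum to at most 2.

At most $2\tau$ indices satisfy $\ell<z$ and $base(\ell)\ge z-\tau$. Indeed, at most $\tau$ of them have $\ell\ge z-\tau$, and property 3 bounds the number of the others. Each contributes at most 1.

Every remaining index has $base(\ell)=z-\tau-s$ for some $s\ge1$. By property 3, at most $\tau$ indices share a base, so property 2 gives $\theta_\ell\ge K^{-\tau}$. Then $n_uy_\ell\ge K^{s-1}$, and these terms sum to at most $\tau\sum_{s\ge1}e^{-K^{s-1}}\le\tau$. This proves (6).

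Let $V=\sum_\ell\mathbb EV_\ell$ and $Q=\sum_\ell\mathbb EQ_\ell$. By property 2, the values $\theta_\ell$ of the indices with a given base sum to at most $1/255$. Summing Lemma 3.4 and using (6) gives
$$V\le\tfrac{12}{255}\,Q+O(C^*+\tau F^*).$$
The numbers $n_ux_\ell$ form a geometric sequence in $\ell$, so $\sum_\ell n_ux_\ell\, e^{-n_ux_\ell/8}=O(1)$. Summing Lemma 3.3 gives
$$Q\le8V+O(C^*+F^*).$$
Since $96/255<1/2$, both $V$ and $Q$ are $O(C^*+\tau F^*)$. The theorem follows from (4). □

## 4 Lower bounds

Both bounds use identical facility costs and allow unlimited computation. In each case we give a distribution over instances on which every deterministic algorithm is expensive in expectation. Averaging over the coins extends this to randomized algorithms.

### 4.1 Submodular costs in random order

In random order, clients near the optimal facilities appear early, which normally reveals where to build. We use a function for which these early clients do not reveal with whom they will eventually share costs.

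**Theorem 4.1** *For infinitely many $n$, every randomized algorithm for the problem of Definition 1.1 has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$ in random order. This holds even if the costs are identical and all client locations are known in advance.*

**Proof.** Fix $D\ge2$. In this proof let $K=8D$, and for $0\le\ell\le D$ set
$$t_\ell=K^{\ell-D},\qquad N_\ell=K^{D(\ell+1)},\qquad r_\ell=\frac1{DN_\ell},\qquad\omega_\ell=\frac1{t_\ell N_\ell}.$$
For $\ell\ge1$ we have $r_{\ell-1}\ge\omega_\ell$, since $K^\ell\ge D$.

*The instance.* The points are the binary strings of lengths $1,\dots,D$. Two distinct strings whose longest common prefix has length $\ell$ are at distance $r_\ell$. This is an ultrametric. The facilities are the strings of length $D$. Each string of length $\ell$ holds $2^{D-\ell}$ *groups* of $N_\ell$ clients. These clients have *level* $\ell$ and *weight* $\omega_\ell$.

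For each string $v$ of length less than $D$, choose an independent uniformly random bijection between the groups at $v$ and the groups at $v0$ and $v1$. The bijections link the groups into $2^D$ *chains*. Chain $a$ has one group $J^a_\ell$ of each level $\ell$, and these groups sit on the prefixes of a facility $\sigma(a)$. Define
$$\gamma^a_0(S)=0,\qquad\gamma^a_\ell(S)=\min\Bigl(1+\frac\ell D,\ \ \gamma^a_{\ell-1}(S)+\omega_\ell|S\cap J^a_\ell|\Bigr),\qquad g(S)=\sum_a\gamma^a_D(S).$$
Sums and truncations of monotone submodular functions are monotone and submodular, so $g$ is too.

Assigning chain $a$ to $\sigma(a)$ has facility cost at most 2 and connection cost at most 1. Hence $\mathrm{OPT}\le3\cdot2^D$.

*What the algorithm sees.* Generate the order from independent uniform arrival times. Call the times *typical* if, for all $1\le\ell\le\ell'\le D$, every group of level $\ell'$ has between $t_\ell N_{\ell'}/2$ and $2t_\ell N_{\ell'}$ arrivals by time $t_\ell$. Each of these counts has mean at least $K^D$. By Chebyshev's inequality and a union bound, the times are atypical with probability at most $4D^22^D/K^D\le1/4$. Fix typical times. They are independent of the bijections.

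By time $t_\ell$, the arrived clients of levels above $\ell$ in any one chain have total weight at most $2/(K-1)\le1/D$. So for a set $S$ of clients that have arrived by then, the truncations above level $\ell$ have no effect:
$$g(S)=\sum_a\gamma^a_\ell(S)+(\text{total weight of the clients in $S$ of level above }\ell).$$
This depends only on the bijections at strings shorter than $\ell$. All decisions up to time $t_\ell$ are therefore independent of the bijections at strings of length $\ell$.

*What the algorithm pays.* For $\ell<D$, call the first $t_\ell N_\ell/2$ arrivals in each group of level $\ell$ *early*. They arrive by time $t_\ell$ and have total weight $1/2$. Consider an early client of chain $a$ at a string $v$ of length $\ell$, and suppose it is assigned to $i$.

If $v$ is not a prefix of $i$, its connection cost is at least $r_{\ell-1}\ge\omega_\ell$. Otherwise, with probability $1/2$ its chain continues to the child of $v$ that is not a prefix of $i$. In that event we call the client *stranded*.

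The level of a stranded client equals the length of the longest common prefix of $i$ and $\sigma(a)$. So the stranded clients of chain $a$ at facility $i$ all belong to one group, and their total weight is at most $1/2$. The term $\gamma^a_D$ in the cost of $i$ is at least this weight. Hence the total facility cost is at least the total weight of the stranded clients.

Each early client thus contributes at least half its weight in expectation. The expected cost is at least $\frac34\cdot\frac14(D-1)2^D$, and the competitive ratio is at least $(D-1)/16$. Since $\log n=\Theta(D^2\log D)$, the theorem follows. □

### 4.2 Subadditive costs

**Theorem 4.2** *If $g$ in Definition 1.1 is only required to be monotone and subadditive, then for infinitely many $n$ every randomized algorithm has competitive ratio at least $n^{1/3}/3$ in adversarial order, even with identical costs.*

**Proof.** Take a star with $t$ leaves, edges of length $1/t$, and a facility at every vertex. In round $s=1,\dots,t^2$, one client of *type* $s$ arrives at each leaf, so $n=t^3$. Each type is *bad* independently with probability $1/t$.

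Call a set of types *admissible* if all its members, except possibly the largest, are bad. Let $g(S)$ be the largest size of an admissible set of types represented in $S$. Subsets of admissible sets are admissible, so $g$ is monotone and subadditive.

During round $s$, the oracle reveals nothing about whether $s$ is bad. A client that leaves its leaf pays at least $1/t$. A client that stays has a bad type with probability $1/t$, and a facility costs at least the number of bad types it serves. So the expected cost is at least $n/t=t^2$.

Offline, send the clients of bad types to the center and keep the others at their leaves. Each leaf costs at most 1. Each bad type costs 1 at the center and 1 in connections. Hence $\mathbb E[\mathrm{OPT}]\le3t$. □

## 5 Conclusion

For randomized algorithms in adversarial order, a common submodular facility cost has the same competitive ratio as a fixed opening cost, up to a constant factor. In random order the two models separate, and hierarchical costs stay within a factor $O(\alpha(n))$ of fixed costs.

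Three questions remain open. We do not know whether Theorem 2.5 can be achieved deterministically, or whether the factor $\alpha(n)$ in Theorem 3.5 can be removed. For submodular costs in random order, our results leave a gap between $\sqrt{\log n/\log\log n}$ and $\log n/\log\log n$.
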